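\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Po}{\mathbb{P}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qc}{\mathsf{Q}}
\newcommand{\Rc}{\mathsf{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A minimax optimal quantum sampler for H\"older densities,\\ and the price of perfect sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive rejection sampling produces independent samples from a density that is expensive to evaluate. For positive $s$-H\"older densities on $[0,1]^d$, Achdou, Lam, Carpentier and Blanchard showed that it must waste about $n^{1-s/d}$ of its $n$ evaluations. We ask how few evaluations suffice when every algorithm is allowed, including those that evaluate the density in quantum superposition. For $s<d/2$, we prove that $N$ samples with joint total variation error $\delta$ cost $\sqrt N\,\ell^{1/2-s/d}$ expected evaluations, up to constant factors, where $\ell$ is $\log(1/\delta)$ clipped to the interval $[N^{d/(d+2s)},N]$. A perfect sampler therefore needs $N^{1-s/d}$ evaluations. It gains nothing from being quantum, and a classical sampler gains nothing from being approximate. A sampler that is both quantum and approximate needs only $N^{d/(d+2s)}$ evaluations, even for an error as small as $\exp(-N^{d/(d+2s)})$.
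\end{abstract}

\section{Introduction}

When a density $f$ is known only through an expensive program, the cost of a sampler is the number of calls to that program. Rejection sampling makes one call per proposal and keeps some of the proposals. Its output is exactly i.i.d., which is why it is called a \textit{perfect sampler}. Its adaptive versions use past calls to improve the proposal density, so that nearly all proposals are kept.

\subsection{Beyond adaptive rejection sampling}

\citet{achdou} pose the problem of extracting as many i.i.d.\ samples as possible from $n$ evaluations of an $s$-H\"older density on $[0,1]^d$, bounded away from zero, with $s\le1$. Their algorithm NNARS rejects $O(n^{1-s/d}\log^2n)$ proposals. They also prove that every adaptive rejection sampler has a worst-case loss of order at least $n^{1-s/d}$.

That lower bound is a statement about envelopes. It relies on the form of the algorithm, on a loss that gives no credit to inexact samples, and on the fact that one evaluation reveals one bump of the density. In this paper we remove all three restrictions. The algorithm is arbitrary, its output may have an error $\delta$, and it may run the program for $f$ on a superposition of inputs. We determine the optimal number of evaluations for every $\delta\le1/2$.

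The exponent $1-s/d$ turns out to be robust. It is the exponent of the \textit{total} number of evaluations for the best perfect sampler, quantum or not, and for the best classical sampler, perfect or not. It improves only when the last two restrictions are lifted together.

\subsection{Literature review}

\paragraph{Closely related works.}
Rates for adaptive rejection sampling on H\"older classes are due to \citet{erraqabi} and \citet{achdou}. These methods need at least $N$ evaluations for $N$ samples. \citet{devroye} showed that $o(N)$ evaluations suffice for several classes, including Lipschitz densities on $[0,1]$. The standard device is a \textit{squeeze}: a known lower bound on $f$, below which proposals are accepted without an evaluation. On H\"older classes it costs $N^{d/(d+s)}$ evaluations (see Appendix~\ref{app:vanish}).

Quantum versions of rejection sampling were developed by \citet{grover} and \citet{ozols}. \citet{hamoudi} found the optimal cost, $\sqrt{NM}$ queries, of preparing $N\le M$ copies of a state given by $M$ arbitrary weights. These methods do not exploit smoothness, and they spend at least one query per output. Closest to our mechanism is the approximate oracle interrogation of \citet{vandam}, which guesses an $m$-bit string with correlation $\rho$ from $O(1+\rho^2m)$ quantum queries, against $\rho m$ classical ones. That result controls the expected number of correct bits. A sampler has to control the whole output law, and we show that the speed-up disappears when this law must be exact.

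\paragraph{Other related works.}
\citet{holzmuller} study the accuracy with which one sample from a smooth density can be drawn. \citet{novak} and \citet{heinrich} study quantum integration, and we use their type of oracle. The role of a small error in quantum sampling was examined in communication complexity by \citet{ambainis}.

Several of our tools are borrowed. The algorithm uses coherent states \citep{glauber}, written in the chaos expansion of Poisson variables \citep{last}. It is corrected by a rare and expensive branch, as in the reduction from perfect to approximate sampling of \citet{gobel}. The lower bound uses the polynomial method \citep{beals}. The idea of combining it with the growth of Chebyshev polynomials to treat small errors comes from \citet{buhrman}.

\subsection{Our contributions}

Let $s<d/2$. For $d\ge3$ this covers every smoothness considered by \citet{achdou}, and we also allow $s>1$. We obtain:
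\begin{itemize}
\item \textit{an algorithm}, the Quantum Squeeze Sampler (QSS), which turns $n$ evaluations into order $n^{1+2s/d}$ samples with joint error $e^{-cn}$;
\item \textit{a lower bound} of order $N^{1-s/d}$ on the cost of $N$ perfect samples, valid for all quantum algorithms;
\item \textit{the whole trade-off} between these two cases, with upper and lower bounds that match up to constants, uniformly in $\delta$ (Theorems~\ref{th:upper} and~\ref{th:lower}).
\end{itemize}
To our knowledge, these are the first quantum bounds for this problem. The classical row of Table~\ref{tab} serves as a benchmark. We include its proof to keep the comparison self-contained.

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
 & $e^{-n_0}\le\delta\le1/2$ & $e^{-N}\le\delta\le e^{-n_0}$ & $0\le\delta\le e^{-N}$\\ \hline
classical & $N^{1-s/d}$ & $N^{1-s/d}$ & $N^{1-s/d}$\\
quantum & $N^{d/(d+2s)}$ & $\sqrt N\,(\log(1/\delta))^{1/2-s/d}$ & $N^{1-s/d}$
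\end{tabular}
\caption{Minimax cost of $N$ samples with error $\delta$, for $s<d/2$ and $n_0=N^{d/(d+2s)}$.}
\label{tab}
\end{table}

Section~\ref{sec:setting} defines the model. Section~\ref{sec:algo} presents QSS and its cost, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:disc} discusses the assumptions. Complete proofs are in the appendices.

\section{Setting}\label{sec:setting}

Let $f$ be a positive function on $[0,1]^d$, and write $I_f$ for its integral. The target density is $f/I_f$.

\subsection{Description of the problem}

\paragraph{Evaluations.}
A \textit{classical evaluation} returns the real number $f(x)$ at a chosen point $x$. For a \textit{quantum evaluation}, the algorithm chooses finitely many points $x_1,\dots,x_M$ and an encoding $\mathrm{enc}$ of real numbers by bit strings of a fixed length. It then applies to two of its registers the unitary map
\[
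|i\rangle|y\rangle\mapsto|i\rangle|y\oplus\mathrm{enc}(f(x_i))\rangle .
\]
Both kinds cost one unit. Everything that does not involve $f$ is free: drawing random numbers, computing with reals, adding finite-dimensional registers, applying unitary maps, and performing measurements with countably many outcomes. All choices, including the decision to stop, may depend measurably on what has been observed. The number $T$ of evaluations is thus an ordinary random variable. An algorithm is \textit{classical} if it uses no quantum register.

\begin{definition}
An $(N,\delta)$-sampler for a class $\mathcal F$ is an algorithm which, for every $f\in\mathcal F$, stops almost surely and outputs $(X_1,\dots,X_N)$, whose joint law is within total variation distance $\delta$ of $(f/I_f)^{\otimes N}$. It is perfect if $\delta=0$.
\end{definition}

\paragraph{Definition of the cost.}
Let $\Qc(N,\delta)$ be the infimum of $\sup_{f\in\mathcal F}\E_fT$ over all $(N,\delta)$-samplers. Let $\Rc(N,\delta)$ be the same infimum over the classical ones.

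\subsection{Assumptions}

Fix $d\ge1$, $s>0$, $H>0$ and $0<c_f<1$, and let $\bar s=\lceil s\rceil-1$. The class $\mathcal F$ consists of the functions that satisfy the following assumption.

\begin{assumption}\label{ass}
We have $c_f<f\le1+H$. The partial derivatives of $f$ of orders $1,\dots,\bar s$ exist and are bounded by $H$. Each partial derivative $g$ of order $\bar s$ satisfies $|g(x)-g(y)|\le H\|x-y\|_\infty^{s-\bar s}$.
\end{assumption}

\paragraph{Remarks.}
For $s\le1$, the members of $\mathcal F$ with $I_f=1$ are exactly the densities of \citet{achdou}. Our algorithm does not need to know $I_f$, and our lower bounds use only functions with $I_f=1$.

The letters $c$ and $C$ denote positive constants that depend only on $(s,d,H,c_f)$. The same dependence is allowed in $\lesssim$, $\asymp$ and ``large enough''. We write
\begin{equation}\label{eq:ell}
\alpha=\frac sd,\qquad n_0=N^{\frac1{1+2\alpha}},\qquad
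\ell=\min\Big\{N,\max\Big\{n_0,\log\frac1\delta\Big\}\Big\},\qquad q=\sqrt N\,\ell^{1/2-\alpha}.
\end{equation}
If $\alpha<1/2$, then $q$ increases from $n_0$ to $N^{1-\alpha}$ as $\ell$ goes from $n_0$ to $N$.

\section{The QSS Algorithm}\label{sec:algo}

QSS simulates a Poisson process whose intensity is proportional to $f$. Given their number, the points of such a process are i.i.d.\ with density $f/I_f$. Since intensities add under superposition, we can split $f$ into nonnegative layers and treat each layer separately.

\subsection{Description of the algorithm}

Let $s<d/2$, and let $N$ be large enough. For bounded $N$, plain rejection sampling is used instead.

\paragraph{Grids.}
The cells of level $j$ are the $2^{jd}$ dyadic cubes of side $2^{-j}$. On each of them, let $f_j$ be the polynomial of degree at most $\bar s$ in each variable that interpolates $f$ on a regular interior grid of $B=(\bar s+1)^d$ nodes. For $s\le1$, this is the nearest neighbor estimator based on the cell centers.

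On a cell of level $j$, write $f_j-f_{j-1}=\sum_\phi\theta_\phi\phi$. Here $\phi$ runs over the $B$ tensor Bernstein polynomials of the cell, which are nonnegative and sum to one. Lemma~\ref{lem:interp} gives a constant $K$ such that $\|f-f_j\|_\infty$ and all $|\theta_\phi|$ are at most $\eps_j=K2^{-js}$. Set
\[
J_0=\lceil d^{-1}\log_2n_0\rceil,\qquad J=\lceil d^{-1}\log_2\ell\rceil,\qquad h=f-f_J .
\]

\paragraph{The residual.}
Suppose first that $\delta\ge e^{-N}$. Let $J_1\ge J$ be the first level such that $K2^{-J_1\min(s,1)}\le1/(2N)$. Its $M=2^{J_1d}$ cells are called \textit{fine}. Note that $M$ is polynomial in $N$.

The value of $h$ at the center of a fine cell is a linear combination, with bounded coefficients, of $B+1$ values of $f$. Round these values to $O(\log N)$ binary digits, so that the combination changes by at most $1/(2N)$. Let $\tilde h$ be equal to the result on the whole fine cell, and set $\zeta=1/N$.

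If $\delta<e^{-N}$, set instead $\tilde h=0$ and $\zeta=\eps_J$. In both cases $\|h-\tilde h\|_\infty\le\zeta$, by Lemma~\ref{lem:interp}.

\paragraph{Layers.}
Let $w=c_f/4$, $t=16N/w$ and $\kappa=2^{s-d/2}<1$. For $J_0<j\le J$, let $w_j=\eps_j+w(1-\kappa)\kappa^{J-j}$. Then
\begin{equation}\label{eq:layers}
f=\underbrace{f_{J_0}-\sum_{j}w_j-w-\zeta}_{g_{\rm b}}
\;+\sum_{j=J_0+1}^J\underbrace{(w_j+f_j-f_{j-1})}_{g_j}
+\underbrace{(w+\tilde h)}_{g_{\rm q}}
+\underbrace{(\zeta+h-\tilde h)}_{g_{\rm r}} .
\end{equation}
Algorithm~\ref{alg} simulates the layers independently. Only $g_{\rm b}$ is computed in advance.

\begin{algorithm}[h]
\caption{Quantum Squeeze Sampler}\label{alg}
\begin{enumerate}
\item \textit{Base.} Evaluate $f$ at the nodes of level $J_0$. Draw a Poisson process with intensity $tg_{\rm b}$.
\item \textit{Details.} For each $J_0<j\le J$, each cell of level $j$ and each of its polynomials $\phi$, draw a $\Poi(t(w_j+\theta_\phi)I_\phi)$ count by Lemma~\ref{lem:lazy}. Draw that many points with density $\phi/I_\phi$.
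\item \textit{Interference.} Use Proposition~\ref{pr:quantum} to draw the counts, in the fine cells, of a Poisson process with intensity $tg_{\rm q}$. Place the points uniformly in their cells. If $\delta<e^{-N}$, then $g_{\rm q}=w$ is known, and this process is drawn directly.
\item \textit{Remainder.} Draw a Poisson process with intensity $2t\zeta$. Keep each of its points $x$ with probability $g_{\rm r}(x)/(2\zeta)$.
\item \textit{Output.} If Steps 1--4 gave at least $N$ points, output $N$ of them, drawn uniformly without replacement. Otherwise, draw $N$ new samples by rejection sampling with the constant envelope $1+H$.
\end{enumerate}
\end{algorithm}

\subsection{Upper bound on the cost of QSS}

\begin{theorem}\label{th:upper}
Let $s<d/2$, $N\ge1$ and $0\le\delta\le1/2$. Then QSS is an $(N,\delta)$-sampler for $\mathcal F$, and
\[
\sup_{f\in\mathcal F}\E_fT\le C\sqrt N\,\ell^{1/2-s/d},
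\]
where $\ell$ is defined in~\eqref{eq:ell}. If $\delta<e^{-N}$, then QSS is classical and perfect.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\paragraph{Sketch of the proof.}
Step 3 needs Poisson counts with means $\mu(1+r_i)$, where $M\mu\asymp N$ and $|r_i|\le\eps\asymp\ell^{-\alpha}$. A squeeze would cost $N\eps$ evaluations. We write instead $1+r_i=|1+v_i|^2$, where $v_i$ is a complex number of modulus $\eps$. In optical terms, the counts are those of a strong known beam interfering with a weak beam, and only the phases of the weak beam depend on $f$. The weak beam contains about $\lambda\asymp N\eps^2$ photons, each of which costs $O(1)$ evaluations.

We truncate the weak beam at $k$ photons. A bound on the norm of the discarded part would require $k\approx\ell$, up to a logarithm, to reach an error of $e^{-\ell}$. We show that $k\asymp\sqrt{\lambda\ell}\asymp q$ is enough. With this $k$, the output probabilities have \textit{relative} error $e^{-ck}$, outside a set of probability $e^{-\ell}$. A branch that reads all the $r_i$, taken with probability $3e^{-k/3}$, removes the relative error.

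Tabulating $f_J$ would cost order $\ell$ evaluations, which may be much more than $q$. Step 2 avoids this by reading each coefficient only with a small probability.

\section{Minimax Lower Bound on the Number of Evaluations}\label{sec:lower}

No algorithm improves on QSS by more than a constant factor, at any accuracy.

\begin{theorem}\label{th:lower}
Let $s<d/2$. For $N$ large enough and all $0\le\delta\le1/2$,
\[
\Qc(N,\delta)\ge c\sqrt N\,\ell^{1/2-s/d}
\qquad\text{and}\qquad
\Rc(N,\delta)\ge cN^{1-s/d}.
\]
In particular, $\Qc(N,0)\ge cN^{1-s/d}$. These bounds hold already for the class $\{f\in\mathcal F:I_f=1\}$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\paragraph{Sketch of the proof.}
Like \citet{achdou}, we perturb the uniform density by bumps with unknown signs $\nu\in\{-1,1\}^m$. Here the number of bumps is set by the accuracy: $m\asymp\ell$. From the samples we extract a noisy copy $Y$ of $\nu$, in which the $Y_i\nu_i$ are independent with mean $\rho$, where $\rho m\gtrsim q$.

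On the event that at most $k$ evaluations are made, the law of $(Y_i\nu_i)_i$ is given by a polynomial of degree $2k$. An accurate sampler must make this polynomial exponentially small in $\rho m$ where $Y$ is strongly \textit{anticorrelated} with $\nu$. Yet its mean has to be close to one. Chebyshev's extremal inequality then forces $k\gtrsim\rho m$. The anticorrelated outputs have probability $e^{-\Theta(m)}$, so a sampler with a larger error may ignore them. This explains the dependence on $\delta$.

\medskip
In the fixed-budget formulation of \citet{achdou}, the two theorems read as follows.

\begin{corollary}\label{cor}
Let $s<d/2$, and consider samplers that never make more than $n$ evaluations, with $n$ large enough. One of them outputs $N\ge cn^{1+2s/d}$ points with error at most $e^{-cn}$. Any of them with error at most $1/2$ has $N\le Cn^{1+2s/d}$. If it is also classical or perfect, then $N\le Cn^{d/(d-s)}$.
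\end{corollary}

\section{Discussion}\label{sec:disc}

Consider Lipschitz densities in dimension four. To produce $N$ samples, NNARS needs at least $N$ evaluations, and the squeeze method needs order $N^{4/5}$. The best perfect sampler needs order $N^{3/4}$. QSS needs order $N^{2/3}$, with an error of $\exp(-N^{2/3})$ on the joint law.

\citet{achdou} ask whether the lower bound $c_f$ can be dispensed with in their analysis. In our problem it cannot. Without it the squeeze method is optimal, and the quantum advantage is lost.

\begin{proposition}\label{pr:vanish}
Replace the condition $f>c_f$ in Assumption~\ref{ass} by $f\ge0$ and $I_f=1$. For every $s>0$, there is $H_0(s,d)$ such that, for $H\ge H_0(s,d)$, $N$ large enough and $0\le\delta\le1/2$,
\[
\Qc(N,\delta)\asymp\Rc(N,\delta)\asymp N^{d/(d+s)}.
\]
\end{proposition}

The restriction on $s$ also reflects the problem. For $s>d/2$, both costs are of order $n_0$ for every $\delta\le1/2$, so there is again no quantum advantage. This fact and Proposition~\ref{pr:vanish} are proved in Appendix~\ref{app:vanish}.

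We count evaluations only, and make no claim about the number of gates or arithmetic operations. This makes the lower bounds stronger, but it means that QSS is not yet a practical method.

\section{Conclusion}

For $s<d/2$, the minimax cost of $N$ samples from a positive H\"older density is of order $\sqrt N\,\ell^{1/2-s/d}$. The exponent $1-s/d$ found by \citet{achdou} limits every perfect sampler and every classical sampler. Quantum samplers with a small error go beyond it, down to $d/(d+2s)$ and no further. We leave open the dependence on $\delta$ at $s=d/2$, and the gate complexity of attaining our rates.

\appendix

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

\subsection{The interference step}

This subsection is finite-dimensional and does not refer to $f$. Let $\mu>0$ and $0<\eps\le1/16$ be known, and let $r\in[-\eps,\eps]^M$ be unknown. Let $v_i$ be the complex number with
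\[
|v_i|=\eps,\qquad \re v_i=(r_i-\eps^2)/2,\qquad \im v_i\ge0 .
\]
It exists because $|r_i-\eps^2|\le2\eps$, and it satisfies $|1+v_i|^2=1+r_i$. A \textit{phase query} is a controlled application of the unitary matrix $\Theta=\mathrm{diag}(v_i/\eps)$.

\begin{proposition}\label{pr:quantum}
Let $\ell>0$ satisfy $\ell+3\le M\mu/4$. Set
\[
\lambda=M\mu\eps^2,\qquad k=\Big\lceil120\max\big\{8\lambda,\sqrt{\lambda(\ell+3)}\big\}\Big\rceil,\qquad\eta=3e^{-k/3},
\]
and assume $\eta\le1$. There is a procedure whose output law is within total variation distance $e^{-\ell}$ of $P=\bigotimes_{i\le M}\Poi(\mu(1+r_i))$. With probability $1-\eta$ it makes $k$ phase queries, and with probability $\eta$ it reads the whole vector $r$.
\end{proposition}

\begin{proof}
\textit{Step 1: a measurement that does not depend on $r$.}
Let $\pi=\Poi(\mu)^{\otimes M}$. For $u\in\mathbb C^M$ and $y\in\mathbb N^M$, define
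\[
E_u(y)=\prod_{i\le M}(1+u_i)^{y_i}e^{-\mu u_i},\qquad E_{zu}(y)=\sum_{j\ge0}z^jE^{(j)}_u(y)\quad(z\in\mathbb C).
\]
The Poisson generating function gives $\E_\pi[\overline{E_u}E_{u'}]=\exp(\mu\langle u,u'\rangle)$. Apply this identity to $zu$ and $z'u'$, and take Fourier coefficients over $|z|=|z'|=1$. Fubini's theorem applies, because the $L^2(\pi)$ norms are bounded on these circles. We obtain
\[
\E_\pi\Big[\overline{E^{(j)}_u}E^{(j')}_{u'}\Big]=\mathbf 1\{j=j'\}\,\frac{(\mu\langle u,u'\rangle)^j}{j!}.
\]
These are also the inner products of the vectors $(\sqrt\mu\,u)^{\otimes j}/\sqrt{j!}$ in the space $\bigoplus_{j=0}^k(\mathbb C^M)^{\otimes j}$. Let $\mathcal H$ be the span of these vectors, over all $u$ and all $j\le k$. There is therefore a linear isometry $W:\mathcal H\to L^2(\pi)$ that sends $(\sqrt\mu\,u)^{\otimes j}/\sqrt{j!}$ to $E_u^{(j)}$.

The squared moduli of the linear forms $\psi\mapsto\sqrt{\pi(y)}\,(W\psi)(y)$ sum to $\|\psi\|^2$. They define a measurement on $\mathcal H$ that returns $y$ with probability $\pi(y)|W\psi(y)|^2$. This measurement depends only on $(M,\mu,k)$.

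\medskip\noindent
\textit{Step 2: the procedure.}
Let $S=\sum_{j\le k}\lambda^j/j!$, and consider the unit vector
\[
\psi=S^{-1/2}\bigoplus_{j=0}^k\frac{(\sqrt\mu\,v)^{\otimes j}}{\sqrt{j!}}\in\mathcal H .
\]
To prepare it, start from the known vector obtained by replacing $v$ by $(\eps,\dots,\eps)$. For $a=1,\dots,k$, apply $\Theta$ to the $a$-th tensor factor, controlled on $j\ge a$. This takes $k$ phase queries.

Write $F=\sum_{j\le k}E_v^{(j)}$, and let $P_k$ be the law obtained by measuring $\psi$. Then
\begin{equation}\label{eq:laws}
P_k(y)=\pi(y)|F(y)|^2/S,\qquad P(y)=\pi(y)|E_v(y)|^2e^{-\lambda}.
\end{equation}
The second identity holds because $|1+v_i|^2=1+r_i$ and $2\re v_i=r_i-\eps^2$.

With probability $1-\eta$, the procedure prepares and measures $\psi$. With probability $\eta$, it reads $r$ and draws from the law proportional to $(P-(1-\eta)P_k)_+$. This last measure has mass $\eta+\beta$, where
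\[
\beta=\sum_y\big((1-\eta)P_k(y)-P(y)\big)_+ .
\]
The output law $P'$ thus satisfies
\[
P'=(1-\eta)P_k+\frac{\eta}{\eta+\beta}\big(P-(1-\eta)P_k\big)_+\le\max\{(1-\eta)P_k,P\}.
\]
Hence its total variation distance to $P$, which is $\sum_y(P'(y)-P(y))_+$, is at most $\beta$. It remains to prove that $\beta\le e^{-\ell}$.

\medskip\noindent
\textit{Step 3: the relative error.}
Let
\[
Z=\sum_iv_i(y_i-\mu),\qquad G=|Z|+\eps^2\sum_iy_i .
\]
For every complex $x$ we have $\log|1+x|\le\re x+|x|^2/2$. If $|x|\le1/2$, we also have $\log|1+x|\ge\re x-|x|^2$. Consequently, $|E_{zv}|\le e^{2G}$ for $|z|=2$, and $|E_v|\ge e^{-G}$. Cauchy's estimate gives $|E_v^{(j)}|\le2^{-j}e^{2G}$. Summing over $j\le k$, and over $j>k$, we get
\begin{equation}\label{eq:cauchy}
|F|\le2e^{2G},\qquad|F-E_v|\le2^{-k}e^{3G}|E_v| .
\end{equation}
Put $\xi=e^{-k/3}$. If $G\le k/10$, then $2^{-k}e^{3G}\le\xi$, so $|F|\le(1+\xi)|E_v|$. Moreover, since $\lambda\le k/960$,
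\[
Se^{-\lambda}=1-\Po(\Poi(\lambda)>k)\ge1-2^{-k}e^\lambda\ge1-\xi .
\]
By~\eqref{eq:laws}, on the set $\{G\le k/10\}$ we therefore have
\[
(1-\eta)P_k\le\frac{(1-3\xi)(1+\xi)^2}{1-\xi}\,P\le P .
\]
Using~\eqref{eq:cauchy} and $S\ge1$ on the complement of this set, we conclude that
\begin{equation}\label{eq:beta}
\beta\le P_k(G>k/10)\le4\,\E_\pi\big[e^{4G}\mathbf 1\{G>k/10\}\big].
\end{equation}

\medskip\noindent
\textit{Step 4: the exceptional set.}
Let $\tau=\max\{8,\sqrt{(\ell+3)/\lambda}\}$. The assumptions give $\tau\eps\le1/2$ and $k\ge120\tau\lambda$. Since $|Z|\le|\re Z|+|\im Z|$,
\[
G\le\lambda+\max_{\pm,\pm}\sum_ia_i(y_i-\mu),\qquad a_i=\pm\re v_i\pm\im v_i+\eps^2 ,
\]
where the two signs do not depend on $i$. We have $|a_i|\le2\eps$, and so $|\tau a_i|\le1$. As $e^x-1-x\le x^2$ for $|x|\le1$,
\[
\E_\pi e^{\tau G}\le e^{\tau\lambda}\sum_{\pm,\pm}\exp\Big(\mu\sum_i(e^{\tau a_i}-1-\tau a_i)\Big)\le4e^{\tau\lambda+4\tau^2\lambda}\le4e^{5\tau^2\lambda}.
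\]
Since $\tau-4\ge\tau/2$, inequality~\eqref{eq:beta} yields
\[
\beta\le4e^{-\tau k/20}\,\E_\pi e^{\tau G}\le16e^{-\tau^2\lambda}\le16e^{-\ell-3}\le e^{-\ell}.\qedhere
\]
\end{proof}

\subsection{Two classical lemmas}

\begin{lemma}\label{lem:interp}
There is $K=K(s,d,H)>0$ such that, for all $f\in\mathcal F$ and $j\ge1$:
\begin{enumerate}
\item[(a)] $\|f-f_j\|_\infty\le K2^{-js}$;
\item[(b)] each coefficient $\theta_\phi$ of level $j$ is determined by $2B$ evaluations, and $|\theta_\phi|\le K2^{-js}$;
\item[(c)] within each cell of level $j$, the function $f-f_j$ is $\min(s,1)$-H\"older with constant $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
On a cell of level $j$, the function $f$ is within $C2^{-js}$ of its Taylor polynomial of degree $\bar s$. Interpolation reproduces this polynomial, and its operator norm for $\|\cdot\|_\infty$ does not depend on the cell. This proves (a).

On such a cell, $f_j-f_{j-1}$ is a polynomial determined by the nodes of the cell and of its parent. It is bounded by $C2^{-js}$, by (a). Rescaling to the unit cube and using the equivalence of norms in finite dimension gives (b).

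Let $\sigma=\min(s,1)$. The function $f$ is $\sigma$-H\"older with constant $dH$. So, on the cell, $f_j$ is within $C2^{-j\sigma}$ of a constant. By the same equivalence of norms, its gradient is at most $C2^{j(1-\sigma)}$. Since $\|x-y\|_\infty\le2^{-j}$ within the cell, (c) follows.
\end{proof}

The next lemma is the usual maximal coupling, applied to Poisson laws.

\begin{lemma}\label{lem:lazy}
Let $a\ge b>0$ be known and let $u\in[-b,b]$ be unknown. One can draw exactly from $\Poi(a+u)$ while reading $u$ with probability at most $2b/\sqrt a$.
\end{lemma}

\begin{proof}
For each integer $y\ge0$, the map $x\mapsto e^{-x}x^y$ is unimodal on $[0,\infty)$. Hence $\Poi(a+u)$ dominates the known measure $P_0=\min\{\Poi(a-b),\Poi(a+b)\}$. Let $1-\Delta$ be the mass of $P_0$. With probability $1-\Delta$, draw from $P_0/(1-\Delta)$. Otherwise, read $u$ and draw from $(\Poi(a+u)-P_0)/\Delta$.

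The number $\Delta$ is the total variation distance between $\Poi(a-b)$ and $\Poi(a+b)$. Their Hellinger affinity is $A=\exp(-(\sqrt{a+b}-\sqrt{a-b})^2/2)$. Thus $\Delta\le\sqrt{1-A^2}\le\sqrt{a+b}-\sqrt{a-b}\le2b/\sqrt a$.
\end{proof}

\subsection{Proof of the theorem}

\paragraph{The layers are nonnegative.}
We have $w_j+\theta_\phi\ge0$ by Lemma~\ref{lem:interp}(b), and $0\le g_{\rm r}\le2\zeta$ by construction. Also $\|\tilde h\|_\infty\le\eps_J+1/N$, and
\[
g_{\rm b}\ge c_f-2w-\zeta-\sum_{j\ge J_0}\eps_j .
\]
Since $J\ge J_0\to\infty$, both $g_{\rm q}$ and $g_{\rm b}$ are nonnegative for $N$ large enough, uniformly in $\delta$.

\paragraph{Step 3.}
Suppose that $\delta\ge e^{-N}$, and let $\tilde h_i$ be the value of $\tilde h$ on the $i$-th fine cell. Apply Proposition~\ref{pr:quantum} with
\[
\mu=tw/M=16N/M,\qquad r_i=\tilde h_i/w,\qquad\eps=(\eps_J+1/N)/w\asymp\ell^{-\alpha}.
\]
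We have $\ell+3\le4N=M\mu/4$, and $\eps\le1/16$ for large $N$. Since $\ell\ge n_0$, we get $\lambda\asymp N\ell^{-2\alpha}\le\ell$. Hence $k\asymp\sqrt{\lambda\ell}\asymp q\ge n_0$. As $M$ is polynomial in $N$, it follows that $\eta M\le1$ for large $N$.

A phase query takes $2(B+1)$ quantum evaluations. Indeed, we load the $B+1$ rounded values that determine $\tilde h_i$, apply the controlled phase, and repeat the evaluations to erase these values. Reading $r$ takes $(B+1)M$ classical evaluations. So the expected cost of Step 3 is at most $(B+1)(2k+\eta M)\lesssim q$. Its error is at most $e^{-\ell}\le\delta$.

If $\delta<e^{-N}$, then Step 3 is exact, classical and free.

\paragraph{Correctness.}
Steps 1, 2 and 4 produce exact Poisson processes with intensities $tg_{\rm b}$, $t\sum_jg_j$ and $tg_{\rm r}$. For fixed $f$, the first four steps are independent. If Step 3 were exact, the union of their points would be a Poisson process with intensity $tf$, by~\eqref{eq:layers}. Conditionally on the number of points, both branches of Step 5 would then have output law $(f/I_f)^{\otimes N}$. Total variation does not increase under a Markov kernel, so the error of QSS is at most that of Step 3.

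\paragraph{Cost of the other steps.}
Step 1 costs $B2^{J_0d}\lesssim n_0\le q$.

In Step 2, level $j$ has $B2^{jd}$ polynomials $\phi$, each with $I_\phi\le2^{-jd}$. Use Lemma~\ref{lem:lazy} with $a=tw_jI_\phi$ and $b=t\eps_jI_\phi$. The expected cost of level $j$ is at most
\begin{equation}\label{eq:level}
B2^{jd}\cdot2B\cdot2\eps_j\sqrt{t2^{-jd}/w_j}\;\lesssim\;\sqrt{N/w_j}\;2^{j(d/2-s)} .
\end{equation}
Since $w_j\gtrsim\kappa^{J-j}$, this is $O(\sqrt N\,2^{J(d/2-s)}\kappa^{(J-j)/2})$. The sum over $j\le J$ is $O(q)$.

Step 4 examines $2t\zeta$ points on average, at a cost of $B+2$ evaluations each. This is $O(1)$ if $\delta\ge e^{-N}$. Otherwise $\ell=N$, and the cost is $O(N\eps_J)=O(N^{1-\alpha})=O(q)$.

Finally, $tI_f\ge64N$. By a Chernoff bound, the second branch of Step 5 has probability at most $e^{-N}+e^{-\ell}$. Its conditional expected cost is at most $N(1+H)/c_f$, so it contributes $O(1)$. \qed

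\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\subsection{From samples to a noisy copy}

A family of densities $(f_\nu)$, indexed by $\nu\in\{-1,1\}^m$, is \textit{local} if for every $x$ there is an index $i(x)$ such that $f_\nu(x)$ depends on $\nu$ only through $\nu_{i(x)}$.

Let $0<\rho\le1$. A \textit{$(\rho,\delta')$-copier} for such a family is an algorithm that evaluates $f_\nu$ and outputs $Y\in\{-1,1\}^m$. For every $\nu$, the law of $Y$ must be within total variation distance $\delta'$ of
\[
y\mapsto\prod_{i\le m}\frac{1+\rho\nu_iy_i}{2}.
\]

\begin{lemma}\label{lem:reduce}
Let $(f_\nu)$ be a local family, $\mu\ge1$ and $0<\gamma\le\mu^{-1/2}$. Suppose that there are $2m$ disjoint sets $A_i^\pm$ such that
\[
e^{-3}N\int_{A_i^\pm}f_\nu=\mu(1\pm\gamma\nu_i)/2\qquad\text{for all $i$ and $\nu$.}
\]
Then every $(N,\delta)$-sampler for the family gives, with no further evaluation, a $(\rho,\delta+e^{-2N})$-copier with $\rho\ge\frac25\gamma\sqrt\mu$.
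\end{lemma}

\begin{proof}
Draw an independent $N'\sim\Poi(e^{-3}N)$, and keep the first $\min(N,N')$ outputs. We have $\Po(N'>N)\le e^{-3N}\E e^{3N'}\le e^{-2N}$. So the law of the kept points is within $\delta+e^{-2N}$ of that of a Poisson process with intensity $e^{-3}Nf_\nu$.

Let $\Delta_i$ be the number of kept points in $A_i^+$ minus the number in $A_i^-$. Set $\tau=\mu^{-1/2}\le1$. Draw conditionally independent signs $Y_i$ with means $\sin(\tau\Delta_i)$. Under the Poisson law, the $Y_i$ are independent. The imaginary part of the characteristic function of $\Delta_i$ gives
\[
\E Y_i=\rho\nu_i,\qquad\rho=e^{-\mu(1-\cos\tau)}\sin(\gamma\mu\sin\tau).
\]
Now $\mu(1-\cos\tau)\le1/2$ and $\gamma\mu\sin\tau\le\gamma\sqrt\mu\le1$. Since $\sin x\ge x\sin1$ on $[0,1]$, we get $\rho\ge e^{-1/2}(\sin1)^2\gamma\sqrt\mu\ge\frac25\gamma\sqrt\mu$.
\end{proof}

\subsection{The cost of a noisy copy}

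We use two published inequalities.
\begin{itemize}
\item \textit{Chebyshev's extremal inequality} \citep{rivlin}. If a real polynomial of degree at most $D$ has modulus at most $1$ on $[-1,1]$, then its modulus at $x>1$ is at most $(x+\sqrt{x^2-1})^D$.
\item \textit{Bonami's lemma} \citep[Chapter 9]{odonnell}. If $p:\{-1,1\}^m\to\mathbb R$ has degree at most $D$, then $\|p\|_4\le3^{D/2}\|p\|_2$ for the uniform measure. Since $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$, this implies $\|p\|_2\le3^D\|p\|_1$.
\end{itemize}

\begin{lemma}\label{lem:copy}
Consider a $(\rho,\delta')$-copier for a local family, and let $\bar T=\max_\nu\E_\nu T$.
\begin{enumerate}
\item[(i)] If $\delta'\le e^{-2m}$, then $8\bar T\ge\rho m/8-1$.
\item[(ii)] If $\delta'\le0.55$ and $\rho^2m\ge100$, then $8\bar T\ge\rho^2m/36-1$.
\item[(iii)] If the conditions of (ii) hold and the copier is classical, then $\bar T\ge\rho m/16$.
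\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\bar T<\infty$. Let $k=\lfloor8\bar T\rfloor$. By Markov's inequality, $\Po_\nu(T>k)\le1/8$ for all $\nu$.

\medskip\noindent
\textit{A polynomial.}
We first check that $\nu\mapsto\Po_\nu(Y=y,T\le k)$ has degree at most $2k$. This is the argument of \citet{beals}, with random stopping. Fix the classical random numbers of the algorithm. A \textit{record} is the list of classical answers and measurement outcomes in a complete run. It determines all the choices of the algorithm, as well as $T$ and $Y$.

By locality, a classical evaluation has at most two possible answers, and the indicator of each is affine in $\nu$. In particular, there are countably many records. Also by locality, the matrix entries of a quantum evaluation are affine in $\nu$. The probability of a record with $j$ evaluations is the squared norm of a vector, obtained from a fixed vector by applying fixed linear maps and $j$ such affine factors. It therefore has degree at most $2j$. Summing over records and integrating over the random numbers preserves the vanishing of all Fourier coefficients of degree above $2k$.

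Write $yz$ for the coordinatewise product of $y$ and $z$, and define
\[
p(z)=\sum_{y\in\{-1,1\}^m}\Po_{\nu=yz}(Y=y,T\le k),\qquad z\in\{-1,1\}^m .
\]
This function has degree at most $2k$. If $\nu$ is uniform and $Z=Y\nu$, then
\begin{equation}\label{eq:p}
\Po(Z=z,T\le k)=2^{-m}p(z).
\end{equation}
Thus $7/8\le\|p\|_1\le1$. Applying the definition of a copier to each term of the sum, we also get
\begin{equation}\label{eq:dom}
0\le p(z)\le\prod_i(1+\rho z_i)+2^m\delta' .
\end{equation}

\medskip\noindent
\textit{Proof of (i).}
For $u\in[-1,1]$, let $\varphi(u)$ be the expectation of $p(z)$ when the $z_i$ are independent signs with mean $u$. Then $\varphi$ is a polynomial of degree at most $2k$, and $\varphi(0)\ge7/8$. For $u\in[-1,-1/2]$, inequality~\eqref{eq:dom} gives
\[
0\le\varphi(u)\le(1+\rho u)^m+e^{-m}\le2e^{-\rho m/2}.
\]
The map $u\mapsto4u+3$ sends $[-1,-1/2]$ onto $[-1,1]$, and sends $0$ to $3$. Since $3+\sqrt8<6$, Chebyshev's extremal inequality gives
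\[
7/8\le6^{2k}\cdot2e^{-\rho m/2}.
\]
Hence $k\ge\rho m/8-1$.

\medskip\noindent
\textit{Proof of (ii).}
Let $A=\{z:\sum_iz_i\ge\rho m/2\}$. By Hoeffding's inequality, $A$ has uniform measure at most $e^{-\rho^2m/8}$, and
\begin{equation}\label{eq:A}
\Po(Z\in A)\ge1-e^{-\rho^2m/8}-\delta'\ge0.44 .
\end{equation}
By~\eqref{eq:p}, the Cauchy--Schwarz inequality and Bonami's lemma,
\[
1/4\le\Po(Z\in A,T\le k)=\|p\mathbf 1_A\|_1\le\|p\|_2\,e^{-\rho^2m/16}\le9^ke^{-\rho^2m/16}.
\]
Hence $k\ge\rho^2m/36-1$.

\medskip\noindent
\textit{Proof of (iii).}
Let $\nu$ be uniform, and reveal $\nu_{i(x)}$ whenever a point $x$ is evaluated. Given the random numbers and the revealed signs, $Y$ and $T$ are fixed, while the other signs are independent and uniform. Therefore $\sum_iZ_i\le T+V$, where $V$ is conditionally a sum of at most $m$ independent uniform signs. By~\eqref{eq:A} and Hoeffding's inequality,
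\[
\Po(T\ge\rho m/4)\ge0.44-e^{-\rho^2m/32}\ge1/4 .
\]
Hence $\bar T\ge\rho m/16$.
\end{proof}

\subsection{Proof of the theorem}\label{app:family}

\paragraph{The hard densities.}
Fix a nonzero $C^\infty$ function $b$, supported in the open unit cube, with $|b|\le1$. We take it nonnegative on $\{x_1<1/2\}$, and odd under $x_1\mapsto1-x_1$. Let $b_0=\int|b|\in(0,1]$.

Let $L\in[n_0,N]$ be a parameter, and let $m$ be the largest $d$-th power of an integer with $m\le e^{-3}L$. For large $N$, we have $m\ge2^{-d}e^{-3}L$. Split $[0,1]^d$ into $m$ equal cubes, and let $b_i$ be $b$ rescaled to the $i$-th cube, with the same height. Set
\[
f_\nu=1+a_0L^{-\alpha}\sum_{i\le m}\nu_ib_i ,
\]
where $a_0\le2^{-d/2}$ is a positive constant. This is a local family of densities.

The derivatives of $f_\nu-1$ of order $j\le\bar s+1$ are bounded by $Ca_0m^{(j-s)/d}$. The increments of those of order $\bar s$ are therefore at most
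\[
Ca_0m^{(\bar s-s)/d}\min\{1,m^{1/d}\|x-y\|_\infty\}\le Ca_0\|x-y\|_\infty^{s-\bar s}.
\]
So all the $f_\nu$ belong to $\mathcal F$ if $a_0$ is small enough.

Let $A_i^+$ and $A_i^-$ be the two halves of the $i$-th cube along the first coordinate. The assumptions of Lemma~\ref{lem:reduce} hold with $\mu=e^{-3}N/m$ and $\gamma=a_0b_0L^{-\alpha}$. Indeed, $\mu\ge N/L\ge1$, and $\gamma^2\mu\le a_0^22^dNL^{-1-2\alpha}\le1$. Every $(N,\delta)$-sampler thus gives a $(\rho,\delta')$-copier with $\delta'=\delta+e^{-2N}$ and
\begin{equation}\label{eq:rho}
\rho^2m\gtrsim NL^{-2\alpha},\qquad\rho m\gtrsim\sqrt N\,L^{1/2-\alpha}.
\end{equation}

\paragraph{Quantum samplers with $\log(1/\delta)\ge n_0$.}
Take $L=\ell$. Then $\delta\le e^{-\ell}$ and $\ell\ge20m$, so $\delta'\le2e^{-\ell}\le e^{-2m}$. Lemma~\ref{lem:copy}(i) and~\eqref{eq:rho} give $8\bar T\ge cq-1$. This suffices, because $q\ge n_0\to\infty$.

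\paragraph{Quantum samplers with $\log(1/\delta)<n_0$.}
Here $q=n_0$. Take $L=n_0$, so that $\rho^2m\gtrsim Nn_0^{-2\alpha}=n_0$. For large $N$, Lemma~\ref{lem:copy}(ii) applies and gives $\bar T\gtrsim n_0$. This argument is valid for all $s>0$ and all $\delta\le1/2$.

\paragraph{Classical samplers.}
Take $L=N$. Then $\rho^2m\gtrsim N^{1-2\alpha}\to\infty$, since $s<d/2$. Lemma~\ref{lem:copy}(iii) and~\eqref{eq:rho} give $\bar T\gtrsim N^{1-\alpha}$. \qed

\subsection{Proof of Corollary~\ref{cor}}

The upper bounds on $N$ follow from Theorem~\ref{th:lower}. For the existence statement, run QSS with $\delta=e^{-n_0}$. Then $J=J_0$, and Step 2 is empty. Abort, with an arbitrary output, in three cases: Step 3 is about to read all of $r$; Step 4 has more than $n_0$ points to examine; or Step 5 takes its second branch. Each case has probability at most $Ce^{-cn_0}$. The modified algorithm never makes more than $Cn_0$ evaluations. It remains to choose the largest $N$ for which $Cn_0\le n$. \qed

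\section{Proofs for Section~\ref{sec:disc}}\label{app:vanish}

\paragraph{Proof of Proposition~\ref{pr:vanish}.}
For the upper bound, compute $f_j$ at a level with $2^{jd}\asymp N^{1/(1+\alpha)}$. Lemma~\ref{lem:interp} still holds, since its proof does not use $c_f$. Run rejection sampling with envelope $f_j+\eps_j$ and squeeze $(f_j-\eps_j)_+$. The region between them has volume at most $2\eps_j$, and $I_f=1$. So each sample costs at most $2\eps_j$ evaluations on average. The total is $B2^{jd}+2N\eps_j\lesssim N^{1/(1+\alpha)}$.

For the lower bound, fix a $C^\infty$ density $g$ that vanishes on $[0,1/2]^d$. Let $m$ be the largest $d$-th power for which $\mu=e^{-3}2^{-d}Nm^{-1-\alpha}$ is at least $1$. Then $m\asymp N^{1/(1+\alpha)}$ and $\mu\le2^{d+s}$. Split $[0,1/2]^d$ into $m$ equal cubes, with bumps $b_i$ as in Appendix~\ref{app:family}. With $a=2^{-(d+s)/2}$, set
\[
f_\nu=(1-m^{-\alpha})g+m^{-\alpha}\Big(1+a\sum_i\nu_ib_i\Big).
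\]
This is a local family of densities. By the derivative estimates of Appendix~\ref{app:family}, it lies in the class once $H\ge H_0(s,d)$. Lemma~\ref{lem:reduce} applies with $\gamma=ab_0\le\mu^{-1/2}$, and gives $\rho\ge\frac25ab_0$. Lemma~\ref{lem:copy}(ii) then gives $\bar T\gtrsim m$. \qed

\paragraph{The case $s>d/2$.}
The lower bound $cn_0$ was proved in Appendix~\ref{app:family} for every $s$. For the upper bound, run QSS with $\delta=0$, now with $\kappa=2^{d/2-s}<1$ and $w_j=\eps_j+w(1-\kappa)\kappa^{j-J_0}$. It remains classical and perfect. By~\eqref{eq:level}, level $j$ costs $O(\sqrt N\kappa^{J_0}\kappa^{(j-J_0)/2})$. The sum over $j$ is $O(\sqrt N\,n_0^{1/2-\alpha})=O(n_0)$. Step 4 costs $O(N^{1-\alpha})$, which is $O(n_0)$ because $\alpha>1/2$. The other steps are unchanged. \qed

\end{document}
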